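# Learning Unions of Balls of Strings from Text: The Role of the Difference between the Radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ball of strings (for the edit distance) whose radius does not exceed the length of its centre can be identified from positive examples with polynomial resources. Is this still true of two balls? We show that, at a low noise rate, the answer depends on the difference between the radii. Fix an alphabet $\Sigma$ of at least two letters, an integer $k\ge 2$ and a positive rational $\rho\le 1/(400k)$. Consider the unions of at most $k$ balls in which each radius is at most $\rho$ times the length of its centre, and any two radii differ by at most $\Delta$. For targets of size at most $n$ and $60|\Sigma|\le\Delta\le\rho n/10$, the optimal number of mind changes, the optimal number of prediction errors and the optimal size of characteristic samples are all $2^{\Theta(\Delta\log(n/\Delta))}$. They are polynomial for every constant $\Delta\geq 0$. The lower bound uses only two balls and holds for every fixed $\rho\le1$. It becomes $2^{\Omega(n)}$ when the radii may differ freely.

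## 1 Introduction

A ball of strings is a simple model of noisy data: the centre is a prototype, and the radius bounds the number of edit operations that it may undergo. De la Higuera, Janodet and Tantini [1] examined the *good* balls, whose radius is at most the length of the centre, in the main learning paradigms. Their positive results are strongest for identification from text. There, a single algorithm has polynomial update time and polynomial characteristic samples, and makes at most $4r$ mind changes and prediction errors on a ball of radius $r$. Good balls can also be learnt from polynomially many correction queries [2].

Noisy data rarely come from a single prototype, so we ask whether these results extend to a union of two balls, or of any fixed number $k$ of them. Identifiability itself is not in doubt, since the languages are finite. The question is what it costs.

Unions have a long history in inductive inference. They preserve finite elasticity [3, 4], with quantitative bounds of Ramsey type [5]. Unions of pattern languages have been studied for their ordinal mind change complexity [6], and some classes of such unions are inferable in polynomial time [7]. Unions of locally testable languages are treated in [8]. None of these results decides whether unions of balls are polynomially learnable, and we know of no earlier work on that question.

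We find that the decisive parameter is the *spread* $\Delta$, the difference between the largest and the smallest radius. Suppose that each radius is at most a fraction $\rho\le 1/(400k)$ of the length of its centre. If the spread is bounded, the three positive results of [1] on text carry over, however large the radii are (Theorem 1). If it is not, all three fail already for two balls, whatever the computing power of the Learner, and at any fixed noise rate (Theorem 2). The bounds match up to a constant factor in the exponent: for $60|\Sigma|\le\Delta\le\rho n/10$, each resource is
$$2^{\Theta(\Delta\log(n/\Delta))}$$
on targets of size at most $n$ (Theorem 3). Two balls of unrestricted spread also need exponentially many correction queries. With negative examples, however, $k$ mind changes are enough for $k$ good balls. So the advantage of text over informant that [1] observed for prediction errors on one ball has an exponential counterpart in the other direction, for mind changes on two balls.

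Two geometric facts underlie these results. First, when a few balls cover a ball of almost the same radius at low noise, its centre is close to a prefix of one of their centres followed by a suffix of it. Second, a ball can cover a smaller one except for an exponentially large set of strings, and moving the smaller centre lets these strings appear one at a time.

Our Learner follows the scheme of fingerprints and junk balls of [1], with different fingerprints. Their construction uses a discrete form of Ekeland's variational principle [9]. The closest geometric statement we know is due to Yu, Ge and Schwartz [10, Lemma 3.2]. For the insertion–deletion distance, a fixed radius and nondegenerate centres, it relates a string near most of a ball to the centre with some periods added or removed. Our lower bound starts from the description of shortest absent subsequences by arches [11, 12]. The passage from chains and tell-tale sets to lower bounds is standard [13, 14].

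Section 2 fixes the definitions. Sections 3 and 4 prove the upper and lower bounds for text. Section 5 turns to queries and informants, and Section 6 concludes.

## 2 Definitions

The alphabet $\Sigma$ is fixed, has $s\ge2$ letters, and contains $a$ and $b$. We write $u\preceq v$ if $u$ is a subsequence of $v$. A *run* is a maximal factor made of one repeated letter. The *edit distance* $d(u,v)$ is the least number of insertions, deletions and substitutions that turn $u$ into $v$. The *ball* of centre $o$ and radius $r$ is $B_r(o)=\{w:d(o,w)\le r\}$. For a set $X$ of strings, $N(X)$ is the union of the balls $B_1(w)$, $w\in X$.

We use the following elementary facts.

- **(D1)** We have $d(uu',vv')\le d(u,v)+d(u',v')$. Given a factorisation $u=u_1\cdots u_j$, any $v$ has a factorisation $v=v_1\cdots v_j$ with $d(u,v)=\sum_i d(u_i,v_i)$.
- **(D2)** For every $A\subseteq\Sigma$, the numbers of occurrences of letters of $A$ in $u$ and in $v$ differ by at most $d(u,v)$.
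- **(D3)** If $o\in X$ and $B_r(o)\not\subseteq X$, then $B_r(o)$ meets $N(X)\setminus X$.
- **(D4)** $|B_r(o)|\le\binom{|o|+r+1}{r}(2s)^r$.

For (D3), follow a shortest edit path from $o$. For (D4), an alignment of cost $j$ has at most $|o|+j$ columns. Choose the $j$ columns holding an operation, choose one of $2s$ operations for each, and sum over $j\le r$.

**Definition 1 (Unions of balls).** Let $\rho\in(0,1]$ be rational. The pair $(o,r)$, or the ball $B_r(o)$, is *$\rho$-good* if $r\le\rho|o|$. A *grammar* is a nonempty finite set $G$ of pairs, and $\mathbb L(G)$ is the union of the corresponding balls. Its *size* is the total length of its centres. We write $\mathrm{rad}(G)$ for its largest radius. Its *spread* is $\mathrm{rad}(G)$ minus its smallest radius. The class $\mathcal U(k,\rho,\Delta)$ consists of the grammars with at most $k$ pairs, all $\rho$-good, and spread at most $\Delta\in\mathbb N\cup\{\infty\}$.

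The good balls of [1] are the $1$-good ones. Including the binary encoding of the radii in the size, as is done there, would change it by a factor of at most two.

A *text* for a language $L$ is an infinite sequence whose range is $L$. An *informant* presents every string, labelled according to its membership in $L$. A Learner is deterministic and outputs a hypothesis after each example. It *identifies* a class in the limit if, on every presentation of every target in the class, its hypotheses converge to a correct one [15].

**Definition 2 (Resources, after [1, 16, 17]).** A *mind change* (MC) occurs when the hypothesis differs from the previous one. An *implicit prediction error* (IPE) occurs when the new example is misclassified by the previous hypothesis. A set $\mathrm{Cs}\subseteq L$ is a *characteristic sample* (CS) if the Learner outputs one and the same correct hypothesis on all initial segments of texts for $L$ that contain $\mathrm{Cs}$. Its size is the total length of its strings. The *update time* is polynomial if each hypothesis is computed in time polynomial in the size of the data received.

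The constants hidden in asymptotic notation depend only on $s$, $k$ and $\rho$.

## 3 Identification from text: upper bounds

Throughout this section, $k\ge1$ and $\rho\le1/(400k)$. We prove the following.

**Theorem 1.** *For every $\Delta\in\mathbb N$, one Learner identifies $\mathcal U(k,\rho,\Delta)$ from text with polynomial update time and the following guarantee. On targets of size at most $n$, (1) its number of MC, (2) its number of IPE and (3) the size of its characteristic samples are at most*
$$(n+1)^{O(1)}\,(2+n/\Delta)^{O(\Delta)},$$
*where the second factor is $1$ if $\Delta=0$. Each hypothesis is either a grammar of the class or a single good ball.*

### 3.1 Fingerprints

Noise added to a string can sometimes be explained more cheaply by shifting the string. The next lemma places $r$ substitutions where a shift by $\delta$ positions saves at most $\delta/2$.

**Lemma 1.** *Let $r\ge1$ and $|S|=56r$. One can compute in polynomial time a factorisation $S=p\,x\,p'$ with $|p|,|p'|\ge3r$, and a string $\tilde x$ obtained from $x$ by $r$ substitutions, with the following property. Let $S=S'fS''$, and let $\delta$ be either $\big||S'|-|p|\big|$ or $\big||S''|-|p'|\big|$. If $\delta\le 3r$, then $d(\tilde x,f)\ge r-\delta/2$.*

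*Proof.* Fix a letter $e$ and a width $w$. The *window at $i$* is the factor of length $w$ that follows the first $i$ letters of $S$. Let $\varphi(i)$ be its number of letters different from $e$. Given $i_0$, choose $i$ minimising $\varphi(i)+|i-i_0|/2$. Then
$$|i-i_0|\le2w\qquad\text{and}\qquad\varphi(j)\ge\varphi(i)-|j-i|/2\ \text{ for every window position } j. \tag{1}$$

First take $e=b$, $w=10r$ and $i_0=23r$. The chosen window has at least $3r$ letters of $S$ on each side. If $\varphi(i)\ge r$, we keep it. Otherwise it has fewer than $r$ letters different from $b$, and we start again with $e=a$, $w=2r$ and $i_0=i+4r$. By (1), the new window lies inside the old one, so it has more than $r$ occurrences of $b$.

In both cases we obtain a window $x$, at a position $i$ satisfying (1) and $\varphi(i)\ge r$. Let $\tilde x$ be $x$ with its first $r$ letters different from $e$ replaced by $e$.

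Suppose that $j=|S'|$ and $\delta=|j-i|\le3r$, so that the window at $j$ exists.

- If $|f|\ge w$, then $f$ has at least $\varphi(j)$ letters different from $e$, whereas $\tilde x$ has $\varphi(i)-r$.
- If $|f|\le w$, then $f$ has at most $w-\varphi(j)$ occurrences of $e$, whereas $\tilde x$ has $w-\varphi(i)+r$.

By (D2) and (1), $d(\tilde x,f)\ge r+\varphi(j)-\varphi(i)\ge r-\delta/2$. For the other value of $\delta$, use the window that ends where $f$ ends. □

Let $(o,r)$ be $\rho$-good with $r\ge1$. As $|o|\ge400kr$, the string $o$ begins with $5k+1$ consecutive *segments* of length $56r$. To *mark* a segment is to replace $x$ by $\tilde x$ in it, as in Lemma 1. The *fingerprint* $F(o,r)$ consists of $o$ and the $5k+1$ strings obtained by marking one segment. We put $F(o,0)=\{o\}$. In all cases $F(o,r)\subseteq B_r(o)$. For a grammar $H$, let $F(H)$ be the union of the fingerprints of its pairs.

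**Lemma 2.** *Let $(o,r)$ be $\rho$-good, and suppose that $F(o,r)$ is covered by at most $k$ balls of radius $R$. Then $R\ge r$, and one of their centres has a prefix $O'$ and a suffix $O''$ such that $d(o,O'O'')\le12(R-r)$.*

*Proof.* If $r=0$, take for $O'$ a centre within distance $R$ of $o$, and let $O''$ be empty.

Let $r\ge1$. There are six segments whose marked strings lie in the same ball $B_R(O)$. Write $o=uv$, with three of these segments in $u$ and three in $v$. Let $\alpha(z)$ be the least distance from $z$ to a prefix of $O$, and $\omega(z)$ the least distance from $z$ to a suffix of $O$. By (D1),
$$\alpha(z)+\omega(z')\le d(zz',O)\quad\text{for all } z,z'. \tag{2}$$

We claim that marking one of the three segments of $u$ gives a string $\tilde u$ with
$$\alpha(\tilde u)\ge r-\tfrac56\,\alpha(u). \tag{3}$$
Put $A=\alpha(u)$. We may assume $A<2r$, since otherwise (3) is trivial. Align $u$ with a prefix of $O$ at cost $A$. One of the three segments, say $S$, bears at most a third of this cost. Thus $u=u_1Su_2$, and $O$ has a prefix $P_1T$ with
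$$d(u_1,P_1)+d(S,T)\le A,\qquad d(S,T)\le A/3 .$$
Write $S=pxp'$ as in Lemma 1, and let $\tilde u=u_1p\,\tilde x\,p'u_2$. We may assume $\alpha(\tilde u)<r$. By (D1), $O$ has a prefix $P_0Y$ such that, with $\gamma=d(u_1p,P_0)$,
$$\gamma+d(\tilde x,Y)\le\alpha(\tilde u)<r .$$

The endpoints of $Y$ in $O$ are less than $r$ away from those of $x$ in $u$. The endpoints of $T$ are less than $2r$ away from those of $S$. As $|p|,|p'|\ge3r$, it follows that $T=T'YT''$ with $P_0=P_1T'$. By (D1), we can write $S=S'fS''$ with $d(S',T')+d(f,Y)\le d(S,T)$. Then
$$\big||S'|-|p|\big|\le d(u_1S',P_0)+d(P_0,u_1p)\le A+\gamma<3r .$$
Lemma 1 gives $d(\tilde x,f)\ge r-(A+\gamma)/2$. Hence
$$\alpha(\tilde u)\ge\gamma+d(\tilde x,f)-d(f,Y)\ge r-A/2-A/3,$$
which is (3).

The same argument, read from right to left, shows that marking one of the three segments of $v$ gives $\tilde v$ with $\omega(\tilde v)\ge r-\frac56\omega(v)$. Both $\tilde uv$ and $u\tilde v$ belong to $B_R(O)$. Applying (2) to each and adding, we get
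$$2R\ge2r+\tfrac16\big(\alpha(u)+\omega(v)\big).$$
So $R\ge r$ and $\alpha(u)+\omega(v)\le12(R-r)$, and (D1) concludes. □

For $H\in\mathcal U(k,\rho,\Delta)$, let $\mathcal B(H)$ be the set of all $\rho$-good pairs $(o,r)$ such that $r\ge\mathrm{rad}(H)-\Delta$ and $F(o,r)\subseteq\mathbb L(H)$.

**Lemma 3.** *If the centres of $H$ have length at most $2n$, then*
$$|\mathcal B(H)|\le V:=k(\Delta+1)(2n+1)^2\binom{4n+12\Delta+1}{12\Delta}(2s)^{12\Delta}.$$

*Proof.* Apply Lemma 2 with $R=\mathrm{rad}(H)$. There are at most $\Delta+1$ possible radii $r$. The centre $o$ is within distance $12\Delta$ of one of at most $k(2n+1)^2$ strings $O'O''$, each of length at most $4n$. Now use (D4). □

Note that $V\le(n+1)^{O(1)}(2+n/\Delta)^{O(\Delta)}$.

### 3.2 The Learner

Let $X$ be the set of strings received so far. A *candidate* is a grammar $H\in\mathcal U(k,\rho,\Delta)$ such that $F(H)\subseteq X\subseteq\mathbb L(H)$. We would like to output a candidate that is minimal for inclusion, but we have no efficient inclusion test. We therefore compare candidates on the neighbours of the sample only. A candidate $H$ is *tight* if
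$$\mathbb L(H)\cap N(X)\subseteq\mathbb L(H')\quad\text{for every candidate } H'.$$
Fix an efficiently computable total order on grammars.

**Algorithm 1:** Identification of $\mathcal U(k,\rho,\Delta)$ from text.

```
X ← ∅;
while true do
    read a string and add it to X;
    compute the candidates for X;
    if some candidate is tight then
        output the first tight candidate
    else
        μ ← the largest length of a string of X;
        output (a^μ, μ)        (* junk ball *)
    end
end
```

*Proof (of Theorem 1).* The centres of a candidate belong to $X$, and its radii are at most $\mu$. So at most $(|X|(\mu+1))^k$ grammars must be examined, and $N(X)$ has polynomial size. The update time is thus polynomial, with a degree that does not depend on $\Delta$.

Let $G$ be a target of size at most $n$. All the strings of $\mathbb L(G)$, and hence the centres of all candidates, have length at most $2n$.

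(1) Fix a text, and let $Q$ be the number of grammars that are candidates at some time. It is finite, since $\mathbb L(G)$ is. Among those with a given value $R$ of $\mathrm{rad}$, let $H$ be one that becomes a candidate last. At that time, the fingerprints of all of them lie in $X\subseteq\mathbb L(H)$. So all of them are subsets of $\mathcal B(H)$. As $R\le 2n$, Lemma 3 gives $Q\le(2n+1)V^k$.

The output is determined by the set of candidates, the value of $\mu$, and the set of pairs $(H,H')$ of candidates such that $N(X)$ meets $\mathbb L(H)\setminus\mathbb L(H')$. As $X$ grows, each grammar becomes a candidate at most once and ceases to be one at most once. For each pair, the condition on $N(X)$ changes at most once. Finally, $\mu$ increases at most $2n$ times. There are therefore at most $2Q+Q^2+2n$ mind changes.

(2) The junk ball contains every string of length at most $\mu$, so every hypothesis contains the current sample. Each prediction error thus causes a mind change.

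(3) Let $\mathcal H$ be the set of grammars of the class that are subsets of $\mathcal B(G)$. It contains $G$. We put in $\mathrm{Cs}$ the fingerprints of all the pairs of $\mathcal B(G)$, and at most one more string for each $H\in\mathcal H$:

- if $\mathbb L(G)\not\subseteq\mathbb L(H)$, a string of $\mathbb L(G)\setminus\mathbb L(H)$;
- if $\mathbb L(G)\subsetneq\mathbb L(H)$, a string of $\mathbb L(G)$ at distance $1$ from $\mathbb L(H)\setminus\mathbb L(G)$.

The latter exists by (D3), because the centres of $H$ belong to $\mathbb L(G)$. In total, $\mathrm{Cs}$ has at most $(5k+2)V+V^k$ strings, each of length at most $2n$.

Suppose that $\mathrm{Cs}\subseteq X\subseteq\mathbb L(G)$, and let $H$ be a candidate. Then $F(H)\subseteq\mathbb L(G)$ and $F(G)\subseteq\mathbb L(H)$. Two applications of Lemma 2 give $\mathrm{rad}(H)=\mathrm{rad}(G)$, so $H\in\mathcal H$. By the first kind of added strings, the candidates are exactly the $H\in\mathcal H$ with $\mathbb L(G)\subseteq\mathbb L(H)$. They include $G$. By the second kind, the tight ones are exactly those with $\mathbb L(H)=\mathbb L(G)$.

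The output is therefore correct and independent of $X$. Since every text eventually contains $\mathrm{Cs}$, this also proves identification in the limit. □

## 4 Identification from text: lower bounds

We now allow any $\rho\in(0,1]$. The next result makes no assumption on the running time of the Learner or on the form of its hypotheses.

**Theorem 2.** *Let $60s\le\Delta\le\rho n/10$, and put*
$$\Lambda=\lfloor\rho n/\Delta\rfloor^{\lfloor\Delta/(60s)\rfloor}.$$
*For every Learner that identifies $\mathcal U(2,\rho,\Delta)$ from text:*

1. *on some text for a target of size at most $n$, it makes at least $\Lambda-1$ MC and at least $\Lambda-1$ IPE;*
2. *for some target of size at most $n$, every characteristic sample has at least $\Lambda$ strings.*

*This remains true if one of the two balls is given to the Learner in advance.*

We shall construct $q^m$ codewords, and strings that select various sets of codewords as subsequences. We then construct one ball that covers everything near these strings except the codewords.

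Fix integers $m,q\ge1$, and put $J=10m$ and $K=50m$. Let $Z$ list once each letter other than $a$ and $b$, so that $Z$ is empty if $s=2$. Let $\pi=Zab$.

### 4.1 Codewords and programs

For $x\in\{1,\dots,q\}^m$, define the *codeword*
$$c(x)=aab^J\Big(\prod_{i=1}^m b^{\,x_i+3}a^{\,q+2-x_i}\Big)bbb .$$
The factors of the product are its *blocks*, each of length $P=q+5$. All codewords have length $\ell=J+5+mP$ and $2m+2$ runs. Let $W=UW'$, where
$$U=(Zb^{J+3}a)^2,\qquad W'=(Zaab)^J\big[(Zaab)^4\,\pi^{q-1}(Zbba)^2\big]^m(Zaab)^2\,Za .$$
These expressions factorise $W$ as $W_1\cdots W_\ell$. Each of $W_1,\dots,W_{\ell-1}$ is one of $Zb^{J+3}a$, $Zaab$, $\pi$, $Zbba$, and contains every letter. The last factor is $W_\ell=Za$.

Call a position of $W$ *repeated* if its letter occurs earlier in the same $W_i$. There are $E=3J+6m+6=36m+6$ repeated positions, and $|W|=s\ell-1+E$.

**Lemma 4.** *(1) A string of length $\ell$ fails to be a subsequence of $W$ if and only if it is a codeword. (2) If $c'$ is obtained from a codeword by at most one substitution, then $a^Kc'\not\preceq W$.*

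*Proof.* (1) This is an instance of [12, Theorem 3.4]; we give the argument. Embed $z=z_1\cdots z_\ell$ greedily in $W$. If two letters land in the same $W_i$, the embedding succeeds, since each of $W_1,\dots,W_{\ell-1}$ contains every letter. So it fails exactly when $z_\ell=b$ and, for each $i<\ell$, the letter $z_{i+1}$ does not occur in $W_i$ after the first occurrence of $z_i$.

Under these conditions a letter of $Z$ can only be followed by a letter of $Z$. As $z_\ell=b$, there is no such letter in $z$. The condition at $i$ then reads:

- $z_i=b$, if $W_i=Zaab$;
- $z_i=a$, if $W_i$ is $Zbba$ or $Zb^{J+3}a$;
- $z_iz_{i+1}\ne ab$, if $W_i=\pi$.

Each $\pi^{q-1}$ thus corresponds to a factor $b^ja^{q-1-j}$ of $z$, with $0\le j\le q-1$, and we obtain exactly the codewords.

(2) The string $a^Kc'$ has at most $2m+4$ runs, so it has at least $K+\ell-2m-4$ pairs of equal consecutive letters. In an embedding in $W$, at most $\ell-1$ of these pairs have their two letters in different factors $W_i$. In every other pair, the second letter is sent to a repeated position. Hence $K\le2m+3+E=38m+9$, which is false. □

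A *program* is a string $y\preceq\pi^{m(q+12)}$ of length at least $m(sq+10)$. We put $v_y=aab^{J+2}y$, and say that $y$ *accepts* $x$ if $c(x)\preceq v_y$.

**Lemma 5.** *For every $t\in\{1,\dots,q\}^m$, there are programs that accept exactly (1) the $x$ lexicographically smaller than $t$, (2) the $x$ different from $t$, and (3) all $x$.*

*Proof.* Read $v_y$ from left to right, greedily consuming the letters of the infinite string $c(x)bbb\cdots$. The number of letters consumed after reading any factor is a nondecreasing function of the number consumed before it. Reading $aab^{J+2}$ consumes $aab^J$ and two letters of the first block. Reading $\pi$ always consumes at least one letter, so $y=\pi^{m(q+12)}$ proves (3).

For (1) and (2), take
$$y=\prod_{i=1}^m\pi^{t_i}\,\theta\,\pi^{q-t_i}\,bbabba,$$
with $\theta=aaba$ and $\theta=aabbab$ respectively. Both strings are programs. Call the $i$-th factor of this product *stage $i$*.

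During stage $i$, the *offset* is the number of letters consumed minus the number of letters that precede block $i$. We regard the final $bbb\cdots$ as block $m+1$. Stage $1$ starts at offset $2$, and $x$ is accepted if and only if the offset after stage $m$, relative to block $m+1$, is at least $3$.

Every block begins with $b^4$. Blocks $1,\dots,m$ end with $aa$ and have no factor $ab$. In particular, $\pi$ consumes exactly one letter from any offset between $0$ and $P-2$.

Suppose that stage $i$ starts at offset $2$. After $\pi^{t_i}$ the offset is $t_i+2$, and $\theta$ then consumes the following number of letters.

| Case | Next letters | $\theta=aaba$ | $\theta=aabbab$ |
|---|---|---|---|
| $x_i<t_i$ | $aaa$ | $\ge3$ | $\ge3$ |
| $x_i=t_i$ | $baa$ | $2$ | $2$ |
| $x_i>t_i$ | $bb$ | $1$ | $\ge3$ |

According as this number is $1$, $2$ or at least $3$, the offset after $\pi^{q-t_i}$ is $P-2$, $P-1$ or at least $P$. Reading $bbabba$ then leads to offset $0$, $2$ or at least $4$, respectively, relative to the next block.

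If a stage starts at offset at least $4$, it reaches at least $4+q+1=P$ before $bbabba$. So the next stage also starts at offset at least $4$.

If $\theta=aaba$ and a stage starts at offset $0$, then $\theta$ is read from offset $t_i\le P-5$. It consumes at most three letters, since the block has no factor $ab$. The offset before $bbabba$ is at most $q+3=P-2$, so the next stage starts at offset at most $0$. By monotonicity, the same holds from any negative offset.

The outcome is thus decided by the first index at which $x$ and $t$ differ, as the table indicates. If $x=t$, the final offset is $2$ and $x$ is rejected. □

### 4.2 Hiding one ball behind another

Let $\nu\ge0$ be an integer, which will control the noise rate. Define
$$g=a^{\nu+1}bb\,a^K,\qquad\Gamma=a^\nu bb\,a^{K+2}Zb\,a^K,$$
$$O=\Gamma W,\qquad R=|O|-|g|-\ell+1,$$
and, for each program $y$,
$$o_y=g\,v_y,\qquad r_y=|v_y|-\ell .$$
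Expanding the definitions gives
$$r_y=|y|-mP-1,\qquad R=(s-1)mq+(15s+71)m+6s+1,$$
$$|O|=\nu+smq+(15s+136)m+6s+8,\qquad R-r_y=|O|-|o_y|+1 .$$
Consequently,
$$(s-1)mq\le r_y<R\le(s-1)mq+57sm,\qquad\nu\le|o_y|\le|O|\le\nu+sm(q+93). \tag{4}$$

Let $\mathrm{loss}(z,Y)$ be the least cost of turning $z$ into a subsequence of $Y$, when a substitution costs $1$ and a deletion costs $2$. An alignment that leaves $j$ letters of $z$ unaligned leaves $|Y|-|z|+j$ letters of $Y$ unaligned. Therefore
$$d(z,Y)=|Y|-|z|+\mathrm{loss}(z,Y). \tag{5}$$

The next lemma shows that, starting from $o_y$, only a deletion in $v_y$ can take us beyond a certain distance from $O$.

**Lemma 6.** *Let $o'$ be $o_y$ itself, or be obtained from $o_y$ by one insertion, by one substitution, or by deleting one letter of $g$. Then $d(o',O)\le R-r_y+1$.*

*Proof.* The bound equals $|O|-|o_y|+2$. By (5), it suffices to show that $\mathrm{loss}(o',O)$ is at most $3$ after an insertion, at most $2$ after a substitution or no operation, and at most $1$ after a deletion.

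Put $\Gamma_0=a^\nu bb\,a^{K+1}$. We use the factorisations
$$o_y=ga\cdot ab^{J+2}\cdot y,\qquad O=\Gamma\cdot U\cdot W',\qquad\Gamma=\Gamma_0\cdot aZb\cdot a^K .$$
We have $ab^{J+2}\preceq U$. Moreover $\pi^{m(q+12)+2}\preceq W'$, so $y$ is a subsequence of $W'$ and remains one after an insertion or a substitution.

Suppose first that the operation takes place in $ga=a^{\nu+1}bb\,a^{K+1}$. It is enough to bound the loss of the modified factor with respect to $\Gamma$.

- *An insertion, or an operation on one of the two $b$'s.* Replace every letter different from $a$ by $a$. This costs at most $3$, $2$ or $1$, as required. The result has length at most $\nu+K+5$, and $\Gamma$ has $\nu+2K+2$ occurrences of $a$.
- *A deletion or a substitution in the first run.* A deletion gives $\Gamma_0$. After a substitution, deleting the new letter gives $\Gamma_0$ at cost $2$.
- *A deletion in the last run.* This gives $g$. Replacing the first $b$ of $g$ by $a$ gives $a^{\nu+2}ba^K\preceq\Gamma$, at cost $1$.
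- *A substitution in the last run.* This gives $a^{\nu+1}bb\,a^ie\,a^{K-i}$, with $e\neq a$ and $0\le i\le K$. Delete the first $a$, at cost $2$. The result is a subsequence of $\Gamma$, since $e$ occurs in $Zb$.

Otherwise there is no operation, or there is an insertion or a substitution outside $ga$. Delete the first letter of $ga$, at cost $2$, which gives $\Gamma_0$. The factor $ab^{J+2}$, modified or not, is a subsequence of $e\,a\,b^{J+2}e'\,b^{J+2}$ for some letters $e,e'$. This string embeds in
$$aZb\cdot a^K\cdot U=aZb\cdot a^K\cdot Zb^{J+3}\cdot aZb\cdot b^{J+2}a,$$
because $aZb$ contains every letter. The last factor embeds in $W'$, as noted above. □

**Lemma 7.** *For every program $y$,*
$$B_{r_y}(o_y)\setminus B_R(O)=\{\,g\,c(x): y\text{ accepts }x\,\}.$$
*Moreover, no string $g\,c(x)$ belongs to $B_R(O)$.*

*Proof.* By (5), a string $z$ of length $|g|+\ell$ belongs to $B_R(O)$ if and only if $\mathrm{loss}(z,O)\le1$. In other words, at most one substitution must turn it into a subsequence of $O$.

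Let $z\in B_{r_y}(o_y)\setminus B_R(O)$. Lemma 6 with $o'=o_y$ shows that $d(o_y,z)=r_y$. Take an optimal alignment of $o_y$ and $z$. Suppose that it contains an operation of one of the kinds in Lemma 6. Performing this operation alone gives a string $o'$ with $d(o',z)\le r_y-1$. Then $d(z,O)\le R$, a contradiction.

So the alignment only deletes letters of $v_y$, and $z=gc$ with $c\preceq v_y$ and $|c|=\ell$. If $c$ were not a codeword, we would have $c\preceq W$ by Lemma 4. As $\mathrm{loss}(g,\Gamma)\le1$, the string $z$ would belong to $B_R(O)$. Hence $c=c(x)$ for an accepted $x$.

Conversely, if $y$ accepts $x$, then $g\,c(x)$ is obtained from $o_y$ by $r_y$ deletions. It remains to prove the last assertion. Let $c$ be a codeword, and suppose that at most one substitution turns $gc$ into a subsequence of $\Gamma W$. Observe that
$$a^{\nu+1}bb\not\preceq\Gamma, \tag{6}$$
since only one $b$ follows the $(\nu+1)$-th $a$ of $\Gamma$.

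If $g$ is unchanged, then (6) gives $a^Kc'\preceq W$, where $c'$ is $c$ with at most one substitution. This contradicts Lemma 4(2).

Otherwise $g$ becomes $g'$ and $c$ is unchanged. As $c\not\preceq W$, the string $g'$ embeds in $\Gamma$ without its last letter, that is, in $a^\nu bb\,a^{K+2}Zb\,a^{K-1}$. By (6), the substitution is not in the last run of $g$, so $g'$ ends with $a^K$. No $b$ of $g'$ can then be sent to the third $b$ of $\Gamma$. Therefore the prefix of $g'$ ending at its last $b$ embeds in $a^\nu bb$. But this prefix either equals $a^{\nu+1}b$ or has length $\nu+3$, and both are impossible. □

### 4.3 Mind changes, errors and characteristic samples

*Proof (of Theorem 2).* Take
$$m=\lfloor\Delta/(60s)\rfloor,\qquad q=\lfloor\rho n/\Delta\rfloor,\qquad\nu=\lfloor n/4\rfloor .$$
Then $m\ge1$, $q\ge10$, $\nu\ge n/5$ and $\Lambda=q^m$. Also $sm(q+93)\le11q\Delta/60\le\rho n/5$.

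By (4), for every program $y$, the grammar $\{(O,R),(o_y,r_y)\}$ has radii at most $\rho n/5\le\rho\nu$, spread at most $57sm\le\Delta$, and size at most $2(n/4+n/5)\le n$. It is therefore a target in $\mathcal U(2,\rho,\Delta)$. By Lemma 7, its language is the disjoint union of the fixed ball $B_R(O)$ and the set of strings $g\,c(x)$ accepted by $y$.

(1) Lemma 5(1) gives a chain $L_1\subsetneq\dots\subsetneq L_\Lambda$ of such languages. Present strings of $L_1$ until the Learner conjectures $L_1$. This must happen, since it identifies $L_1$. Next present a string of $L_2\setminus L_1$, which causes a prediction error, and continue with a text for $L_2$ until the Learner conjectures $L_2$. Going on in this way, we build a text for $L_\Lambda$ on which it makes at least $\Lambda-1$ errors and $\Lambda-1$ mind changes.

(2) Let $L$ be the language given by Lemma 5(3). By Lemma 5(2), each of the $\Lambda$ languages $L^t=L\setminus\{g\,c(t)\}$ is also a target. Suppose that a characteristic sample for $L$ omits $g\,c(t)$. Then every sufficiently long initial segment of a text for $L^t$ contains this sample, and is also an initial segment of a text for $L$. The Learner conjectures $L$ on all these segments and fails to identify $L^t$. So the sample contains all the strings $g\,c(t)$. □

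**Theorem 3.** *Fix $k\ge2$. Consider the least number of MC, the least number of IPE, and the least size of characteristic samples that a Learner from text can guarantee on the targets of size at most $n$.*

1. *If $\rho\le1/(400k)$ and $60s\le\Delta\le\rho n/10$, all three are $2^{\Theta(\Delta\log(n/\Delta))}$ for $\mathcal U(k,\rho,\Delta)$.*
2. *For every fixed $\rho\in(0,1]$, all three are $2^{\Theta(n)}$ for $\mathcal U(k,\rho,\infty)$, when arbitrary finite languages are allowed as hypotheses.*

*Proof.* (1) Combine Theorems 1 and 2. In this range, $\log\Lambda=\Omega(\Delta\log(n/\Delta))$ and $\log n=O(\Delta\log(n/\Delta))$.

(2) For the lower bound, take $\Delta=\lfloor\rho n/10\rfloor$ in Theorem 2. For the upper bound, conjecture the sample itself; a target has at most $2^{O(n)}$ strings, each of length at most $2n$. □

The targets used in Theorem 2 have size at least $2n/5$. Hence, if the permitted spread tends to infinity with the size of the target, however slowly, none of the three resources is polynomial.

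The Hamming distance behaves differently. Take at most $k$ Hamming balls with centres of length at most $n$, and group together the centres of equal length. The cardinality of the union depends only on the lengths, the radii, and the number of positions at which each group shows each possible column of letters. It therefore takes $n^{O(1)}$ values. A Learner that changes its mind only when the sample is exactly such a union makes polynomially many mind changes, whatever the spread.

## 5 Query learning and identification from informant

In a *correction query* [2], the Learner submits a string $w$. The Oracle answers YES if $w$ belongs to the target, and otherwise returns a string of the target at minimum distance from $w$.

**Theorem 4.** *Under the assumptions of Theorem 2, identifying the targets of size at most $n$ in $\mathcal U(2,\rho,\Delta)$ requires at least $\Lambda-1$ correction queries in the worst case. For $\mathcal U(2,\rho,\infty)$, it requires $2^{\Omega(n)}$ queries.*

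*Proof.* We use an Adversary, as in [1, Theorem 5], with the languages $L$ and $L^t$ of the proof of Theorem 2. It answers every query as if the target were $L$. An answer YES to $w$ is valid for $L^t$ unless $w=g\,c(t)$. A correction $z$ is valid for $L^t$ unless $z=g\,c(t)$. Each query thus eliminates at most one of the $\Lambda$ targets $L^t$. For the second claim, take $\Delta=\lfloor\rho n/10\rfloor$. □

Negative examples, on the other hand, remove almost all mind changes.

**Theorem 5.** *For every fixed $k$, the class $\mathcal U(k,1,\infty)$ is identifiable from informant with polynomial update time and at most $k$ mind changes.*

*Proof.* Let $X_+$ be the set of positive examples received. The Learner starts from a fixed hypothesis. Whenever all the strings of $N(X_+)$ have been labelled, it searches for a grammar $H$ of the class with centres in $X_+$ such that $\mathbb L(H)\cap N(X_+)=X_+$. It adopts $H$, unless it has already adopted a grammar for this same set $X_+$. This takes polynomial time.

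By (D3), an adopted grammar satisfies $\mathbb L(H)=X_+$. Join two strings when they are at distance $1$. The target then has at most $k$ connected components, and $X_+$ is a union of some of them, because all the strings of $N(X_+)\setminus X_+$ are negative. Each adoption adds at least one component, so there are at most $k$ adoptions. Eventually $X_+$ is the whole target and all its neighbours are labelled. The search then succeeds and the hypothesis is correct. □

## 6 Conclusion

The efficient identification of one good ball from text does not extend to two, even at an arbitrarily small fixed noise rate. At low noise it does extend to any fixed number of balls whose radii differ by a bounded amount. The cost of a larger difference is determined up to a constant factor in the exponent. Table 1 collects the results.

Our upper bound needs $\rho\le1/(400k)$ in order to fit $5k+1$ segments in each centre. We do not know whether a bounded spread is enough for all good balls. Nor have we settled the case of a bounded spread for correction queries.

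**Table 1.** Polynomial learnability of balls and of their unions, over a fixed alphabet. The entries marked † are proved in this paper.

| Criterion | One good ball | $\mathcal U(k,\rho,\Delta)$, with $k,\Delta$ fixed and $\rho\le\frac1{400k}$ | $\mathcal U(2,\rho,\infty)$, any fixed $\rho\le1$ |
|---|---|---|---|
| MC, text | Yes [1] | Yes† (Theorem 1) | No† (Theorem 2) |
| IPE, text | Yes [1] | Yes† (Theorem 1) | No† (Theorem 2) |
| CS, text | Yes [1] | Yes† (Theorem 1) | No† (Theorem 2) |
| MC, informant | Yes [1] | Yes† (Theorem 5) | Yes† (Theorem 5) |
| Correction queries | Yes [2] | Not settled here | No† (Theorem 4) |
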